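# Is there only one best regularization level? Quasiconvexity of the risk beyond the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized estimators are usually tuned by a one-dimensional search, on the premise that the risk has a single valley as a function of the regularization level. Is the premise true? It has been proved for the Lasso, for every signal, in Gaussian denoising and in high-dimensional regression with i.i.d. Gaussian design. To our knowledge it has remained open for the elastic net, bridge regression, the group Lasso and the nuclear norm. We prove it for every positive combination of $\ell_q$ penalties with $1\le q\le 2$, and for their group versions. In denoising, one change of the tuning variable makes the risk strictly convex for all signals at once. The range of exponents is exact: the $\ell_q$ risk is quasiconvex for every signal if and only if $1\le q\le2$, and for $q>2$ a local minimum can be arbitrarily bad. The positive result carries over to the limiting risk in high-dimensional regression. By a different argument, we show that the limiting risk of nuclear-norm denoising is quasiconvex for every bounded signal spectrum and every aspect ratio.

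## 1 Introduction

The elastic net (Zou and Hastie, 2005), bridge regression (Frank and Friedman, 1993), the group Lasso (Yuan and Lin, 2006) and nuclear-norm regularization are standard tools for learning with many parameters. Each has a regularization level $\lambda$, which is chosen by minimizing an estimate of the risk. Even a perfect estimate leaves an optimization problem. Gradient descent and bisection on $\lambda$ are reliable only if the risk curve has a single valley, that is, if it is *quasiconvex*.

Quasiconvexity does not follow from convexity of the penalty or from the bias–variance tradeoff. The risk is a sum over coordinates that prefer different values of $\lambda$, and sums of quasiconvex functions need not be quasiconvex.

The main positive result is due to Mousavi, Maleki and Baraniuk (2013, 2018). They show that the risk of soft thresholding is quasiconvex for every signal distribution. Their method is to divide its derivative by a signal-independent function and prove that the ratio increases. They deduce quasiconvexity of the limiting Lasso risk under Gaussian design, and use it to build fast tuning methods. For ridge regression with isotropic design, the limiting risk has a closed form (see Dicker, 2016).

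We know of no guarantee for all signals for the other penalties above. Work on bridge regression expands the optimally tuned risk in regimes such as low noise or high sparsity (Weng et al., 2018; Wang et al., 2020). Work on block and singular-value thresholding finds the best threshold for a least favorable signal (Donoho et al., 2013; Donoho and Gavish, 2014). The Lasso calculation relies on the estimator being scalar and piecewise linear, whereas a bridge estimator generally has no closed form and the nuclear norm couples all coordinates.

We make four contributions. First, we show that quasiconvexity fails for several familiar penalties, including convex ones (Section 3). Second, we prove it under a simple condition on the penalty, through a sum-of-squares identity that needs no formula for the estimator (Section 4). The condition covers the elastic net and the group Lasso, and the two results together classify all $\ell_q$ penalties. Third, we prove quasiconvexity of the limiting risk for the nuclear norm, through an inequality for the Hilbert transform (Section 5). Fourth, we transfer the result of Section 4 to high-dimensional regression (Section 6).

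## 2 Setup and notation

Fix a block size $m\ge1$ and a noise level $\sigma>0$. We observe $\mu+\sigma Z\in\mathbb R^m$. Here $Z\sim N(0,I_m)$ is independent of the signal $\mu\sim\pi$, and $\pi$ is any distribution with a finite second moment. For a penalty $\rho:[0,\infty)\to[0,\infty)$ and $\lambda>0$, the estimator and its risk are

$$
\eta_\lambda(y)=\arg\min_{x\in\mathbb R^m}\ \tfrac12\|y-x\|^2+\lambda\rho(\|x\|),\qquad
r(\lambda;\sigma)=\frac1m\,\mathbb E\|\eta_\lambda(\mu+\sigma Z)-\mu\|^2 .
$$

We write $r(\lambda)$ when $\sigma=1$. If $\pi$ is the empirical distribution of the blocks of a fixed vector, then $r$ is the exact finite-sample risk of denoising that vector. This includes regression with an orthonormal design.

The choice $m=1$ gives coordinatewise penalties. The choice $\rho(x)=x$ gives the group Lasso with groups of size $m$, and in particular the complex Lasso when $m=2$.

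**Definition 1.** A function $f$ on an interval is *quasiconvex* if $f(\lambda_2)\le\max\{f(\lambda_1),f(\lambda_3)\}$ whenever $\lambda_1<\lambda_2<\lambda_3$. It is *strictly quasiconvex* if the inequality is always strict.

A strictly quasiconvex function has at most one local minimum, and such a minimum is global.

## 3 Familiar penalties can fail to give a quasiconvex risk

We begin with examples that limit what a positive theorem can say. They are proved in Appendix A.

**Proposition 1.** Let $m=\sigma=1$.

1. For $\rho(x)=x^q/q$ with $0<q<1$, there is a $\pi$ for which $r$ is not quasiconvex.
2. The same holds for every $q>2$. Moreover, for every $C$ there is a two-point $\pi$ for which $r$ has a local minimum of value greater than $C\inf r$.
3. There are a Huber penalty, $\rho'(x)=\min(x,\gamma)$, and a two-point $\pi$ for which $r$ is not quasiconvex.
4. For the penalty $\lambda_1|x|+\lambda_2x^2/2$, there is a $\pi$ for which the risk has a non-global local minimum over $(\lambda_1,\lambda_2)\in[0,\infty)^2$.

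Part 2 shows that convexity of the penalty is not enough. Part 3 shows that it is not enough for the penalty to lie between $\ell_1$ and $\ell_2$, in the sense of having a concave derivative. In view of part 4, we study the elastic net along its usual regularization path, on which the ratio $\lambda_1/\lambda_2$ is fixed.

## 4 Which penalties give a quasiconvex risk?

The Huber penalty resembles $\ell_2$ near zero and $\ell_1$ far from zero. The elastic net makes the opposite transition, and our condition allows only that direction.

**Condition 1.** The penalty $\rho$ is continuous with $\rho(0)=0$, and $\psi=\rho'$ is positive and twice continuously differentiable on $(0,\infty)$. Either $\psi$ is constant, or $\psi'>0$ and

$$
A(x)=-\frac{\psi(x)\psi''(x)}{\psi'(x)^2}
$$

is nonnegative and nonincreasing.

For $\rho(x)=x^q$ we have $A=(2-q)/(q-1)$. So $A$ measures the local exponent of the penalty: it vanishes for ridge and diverges as we approach the Lasso.

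**Theorem 1.** Assume Condition 1. For every $m$ and $\sigma$ there is a strictly increasing function $t(\lambda)$, depending only on $(\rho,m,\sigma)$, such that $r(\lambda;\sigma)$ is a strictly convex function of $t(\lambda)$ for every $\pi$. In particular, $r(\cdot\,;\sigma)$ is strictly quasiconvex.

*Proof sketch.* We construct a function $c(\lambda)$ that does not depend on the signal, and write $r''+cr'$ as an integral of squares with two explicit weights. Concavity of $\psi$ makes the first weight nonnegative. Monotonicity of $A$ then makes the second nonnegative. We take $t'=\exp(-\int c)$. Appendix B has the full proof. ∎

Up to an affine map, $t(\lambda)=\lambda/(1+\lambda)$ for ridge. For the Lasso, $t(\lambda)=\Phi(\lambda/\sigma)$, where $\Phi$ is the standard normal distribution function. The Lasso risk is therefore a convex function of the false-positive rate.

**Corollary 1.** Let $\rho(x)=\sum_{j=1}^J c_jx^{q_j}$ with $c_j>0$ and $1\le q_j\le2$. Then $r(\cdot\,;\sigma)$ is strictly quasiconvex for every $m$, $\sigma$ and $\pi$. For $m=1$ and a single exponent $q>0$, the risk is quasiconvex for every $\pi$ if and only if $1\le q\le 2$.

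*Proof.* If all $q_j=1$, then $\psi$ is constant. Otherwise let $m_k(x)$ be the $k$th moment of $q_j-1$ under probabilities proportional to $c_jq_jx^{q_j-1}$. Then $x\psi'/\psi=m_1$ and $x^2\psi''/\psi=m_2-m_1$, so

$$
A=\frac1{m_1}\Big(1-\frac{m_2}{m_1}\Big).
$$

Both $m_1$ and $m_2/m_1$ are means of exponential families on $[0,1]$ with natural parameter $\log x$. So both are nondecreasing and at most one, and Condition 1 holds. The converse is Proposition 1. ∎

## 5 Quasiconvexity with the nuclear norm

We now observe $Y=M+\sigma n^{-1/2}Z\in\mathbb R^{d\times n}$, where $d\le n$ and $Z$ has independent standard normal entries. The estimator

$$
\hat M_\lambda=\arg\min_X\ \tfrac12\|Y-X\|_F^2+\lambda\|X\|_*
$$

soft-thresholds the singular values of $Y$. The noise acts on those singular values jointly, so Theorem 1 does not apply. We work in the proportional limit, where the rank of $M$ may be any fraction of $d$.

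**Theorem 2.** Suppose that $d/n\to\beta\in(0,1]$, that $\|M\|_{\rm op}$ stays bounded, and that the empirical distribution of the singular values of $M$ converges. Then $d^{-1}\mathbb E\|\hat M_\lambda-M\|_F^2$ has a limit $r_*(\lambda)$ for every $\lambda>0$. Let $\lambda_+$ be the right edge of the limiting singular-value distribution of $Y$. Then $r_*$ is strictly quasiconvex on $(0,\lambda_+]$ and constant on $[\lambda_+,\infty)$.

*Proof sketch.* Take $\sigma=1$, and let $p$ be the limiting singular-value density. Stein's formula gives $r_*'(\lambda)=2\int_\lambda^\infty(\lambda-2H)p$, where $H$ is the Hilbert transform of a measure built from $p$. Monotonicity of the posterior mean shows that $H$ has slope at most $1/2$. From this we derive, at the points $a<b$ where it is needed,

$$
\big(p(a)+p(b)\big)\big(H(b)-H(a)\big)\le\int_a^b p .
$$

For a square matrix of pure noise, this is the trapezoid bound for a concave density. Integrating the inequality in $b$ shows that $r_*''>0$ at every stationary point below $\lambda_+$. Appendix C has the full proof. ∎

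## 6 Theorem 1 in high-dimensional regression

Let $y=X\theta+\varepsilon$. Here $X\in\mathbb R^{n\times D}$ has independent $N(0,1/n)$ entries, $\varepsilon\sim N(0,\sigma^2I_n)$, and the blocks $\theta_j\in\mathbb R^m$ are drawn independently from $\pi$. Let $\hat\theta_\lambda$ minimize $\frac12\|y-X\vartheta\|^2+\lambda\sum_j\rho(\|\vartheta_j\|)$ over $\vartheta$.

As $n/D\to\delta\in(0,\infty)$, the risk is described by a solution $(s,\gamma)\in(0,\infty)^2$ of the state evolution equations

$$
s^2=\sigma^2+\frac{r(\gamma;s)}{\delta},\qquad
\lambda=\gamma\Big(1-\frac{\mathbb E\operatorname{div}\eta_\gamma(\mu+sZ)}{m\delta}\Big).\tag{1}
$$

The limit of $\|\hat\theta_\lambda-\theta\|^2/D$ is $\delta(s^2-\sigma^2)$, and the limiting test error is $s^2$. See Bayati and Montanari (2012) for the Lasso, Weng et al. (2018) for bridge penalties, and Thrampoulidis et al. (2018) for general convex penalties. Our theorem concerns (1) itself, so it applies wherever this characterization holds.

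**Theorem 3.** Assume Condition 1, and fix any $m$, $\pi$, $\sigma>0$ and $\delta>0$. For each $\lambda>0$, the system (1) has at most one solution. Solutions at $\lambda_1<\lambda_2<\lambda_3$ satisfy $s_2<\max\{s_1,s_3\}$. That is, the limiting estimation error and test error are strictly quasiconvex in $\lambda$.

For $m=1$ and $\rho(x)=x^q/q$ with any $q>2$, there are instead $\pi$, $\sigma$, $\delta$ and three such solutions with $s_2>\max\{s_1,s_3\}$.

*Proof sketch.* As Mousavi et al. do for the Lasso, we use the variable $\alpha=\gamma/s$. A convex variational form of (1) shows that $\lambda$ increases with $\alpha$. It also identifies each sublevel set of $s$ with a sublevel set of a denoising risk. Appendix D has the full proof. ∎

**Remark 1 (tuning).** Suppose the limiting risk is continuous and strictly quasiconvex on a compact interval, and that a risk estimate is consistent at each fixed $\lambda$. Run $k$ rounds of ternary search on the estimate. The possible query points form a finite set. So, with probability tending to one, every comparison between unequal limiting risks is made correctly. Ties are harmless, because the minimizer then lies between the two queries. Hence $2k$ fits locate the optimal $\lambda$ within a fraction $(2/3)^k$ of the interval. A grid with that resolution needs exponentially many fits in $k$.

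## 7 Discussion

We have shown that the single-valley property extends from the Lasso to the elastic net, bridge regression, their group versions and, in the proportional limit, the nuclear norm. No sparsity or low-rank assumption is needed. Among $\ell_q$ penalties, the Lasso and ridge are exactly the endpoints of the good range. Several questions remain.

**Finite matrices.** Theorem 1 is exact in finite samples, while Theorem 2 is a limit statement. The case $d=1$ is the group Lasso, so Theorem 1 covers it. We do not know whether the nuclear-norm risk is quasiconvex for every finite $d$ and $n$.

**A necessary and sufficient condition.** Condition 1 is sharp among powers, but we do not claim that it is necessary in general. The proof uses it only to fix the signs of two weights and to control growth, and this can be checked directly for other penalties.

**Heterogeneous problems.** Our change of variable depends on the block size and the noise level. The argument therefore does not cover unequal groups, heteroscedastic noise or correlated designs. It would be useful to know how much heterogeneity quasiconvexity tolerates.

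## A Proof of Proposition 1

In parts 1 and 2, we have $|\eta_\lambda(y)|\le|y|$. Dominated convergence then gives $r(0+)=1$ and $r(\infty)=\mathbb E\mu^2$. We write $\operatorname{soft}_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$.

**Part 1.** Let $\eta_\lambda$ be any measurable choice of global minimizer, and take $\pi=\delta_2$. A nonzero minimizer $x$ satisfies the second-order condition $|x|^{2-q}\ge\lambda(1-q)$. So for large $\lambda$, either $\eta_\lambda=0$ or $|\eta_\lambda|>4$, and the second case has positive probability. Thus $r(\lambda)>4$ for large $\lambda$. Since $r(0+)=1$ and $r(\infty)=4$, the risk is not quasiconvex.

**Part 2.** Put $\nu=1/(q-1)<1$. From $|\eta_\lambda|+\lambda|\eta_\lambda|^{q-1}=|y|$ we get $|\eta_\lambda(y)|\le(|y|/\lambda)^\nu$. The ratio of the two sides tends to one as $|y|\to\infty$.

Take $\pi=(1-\epsilon)\delta_0+\epsilon\delta_L$ with $\epsilon=\kappa L^{-1-\nu}$. For each fixed $\lambda$, as $L\to\infty$,

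$$
r(\lambda)-\epsilon L^2\longrightarrow g(\lambda):=\mathbb E\,\eta_\lambda(Z)^2-2\kappa\lambda^{-\nu}.
$$

Choose $\kappa>0$ so small that $g(1)>0$. The first term of $g$ is $O(\lambda^{-2\nu})$, so $g$ is eventually negative and tends to zero. Pick $1<\lambda'<\lambda''$ with $g(\lambda')<g(\lambda'')<0$.

For large $L$ we then have $r(\lambda')<\min\{r(1),r(\lambda'')\}$, so $r$ has a local minimum in $(1,\lambda'')$. On $[1,\infty)$,

$$
r\ge\epsilon L^2-2\epsilon L\,\mathbb E|L+Z|^\nu=\kappa L^{1-\nu}-O(1)\longrightarrow\infty .
$$

Since $r(0+)=1$, both claims follow.

**Part 3.** With $\tau=\gamma(1+\lambda)$, the estimator is $y/(1+\lambda)$ for $|y|\le\tau$, and $\operatorname{soft}_\tau(y)+\gamma\operatorname{sign}(y)$ otherwise. Take $\gamma=1/L$ and $\pi=(1-\epsilon)\delta_0+\epsilon\delta_L$ with $\epsilon=16L^{-6}$. Write $1+\lambda=uL^2$, so that $\tau=uL$. For fixed $u>0$,

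$$
L^4r\longrightarrow u^{-2}+16\min(u,1)^2 .
$$

At $u=1/2,1,2$ the limit equals $8$, $17$ and $16.25$.

**Part 4.** The estimator is $s\cdot\operatorname{soft}_\tau(y)$ with $\tau=\lambda_1$ and $s=1/(1+\lambda_2)$. Take $\pi=(1-\epsilon)N(0,v)+\epsilon\delta_L$ with $\epsilon L^2=2v^2$. Put

$$
u=\tau/\sqrt{1+v},\qquad a(u)=\mathbb E\operatorname{soft}_u(Z)^2,\qquad b(u)=\mathbb E\,Z\operatorname{soft}_u(Z).
$$

As $L\to\infty$, the gain in risk over the zero estimator converges, uniformly on compact sets, to

$$
2s\,[vb(u)+2v^2]-s^2[(1+v)a(u)+2v^2].
$$

Now let $v$ be small. The best gain at $u=0$ is $(1+o(1))v^2$. At $u=1$ it is at most $(b(1)^2/a(1)+o(1))v^2$, and $b(1)^2<a(1)$ by Cauchy–Schwarz. At $s=1$ the gain tends to $2v^2$ as $u\to\infty$.

Fix a small $v$ and then a large $L$. The maximizer of the gain over $(s,u)\in[0,1]^2$ has $s>0$ and $u<1$, so it is a local minimum of the risk. Its gain is at most $(1+o(1))v^2$, because $b^2\le a$. Hence it is not global. ∎

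## B Proof of Theorem 1

Replacing $\rho(x)$ by $\rho(\sigma x)/\sigma^2$ preserves Condition 1 and reduces the problem to $\sigma=1$. Under Condition 1, $\psi$ is positive, nondecreasing and concave. So $\psi$ grows at most linearly, $\psi(x)/x$ is nonincreasing, and $\rho$ grows at least linearly.

**Reduction to one dimension.** For $x>0$ put $y(x)=x+\lambda\psi(x)$. For a unit vector $\omega$ and $R>0$, we have $\eta_\lambda(R\omega)=x_\lambda(R)\,\omega$, where $x_\lambda(R)>x$ if and only if $R>y(x)$.

Fix a deterministic $\mu$, and write $u=\langle\mu,\omega\rangle$. Polar coordinates give

$$
\mathbb E\|\eta_\lambda(\mu+Z)-\mu\|^2=\|\mu\|^2+2(2\pi)^{-m/2}\int_{S^{m-1}}e^{-(\|\mu\|^2-u^2)/2}F_u(\lambda)\,d\omega .\tag{2}
$$

Here, with $G(R)=R^{m-1}e^{-(R-u)^2/2}$,

$$
F_u(\lambda)=\int_0^\infty\Big(\frac{x_\lambda(R)^2}{2}-u\,x_\lambda(R)\Big)G(R)\,dR=\int_0^\infty(x-u)\int_{y(x)}^\infty G(R)\,dR\,dx .
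$$

The second form follows from Fubini's theorem.

Both $G$ and $G'$ are bounded with Gaussian decay, and $y(x)\ge x$. So we may differentiate twice under the integral. Define

$$
B(x)=\lambda\psi(x)-\frac{m-1}{y(x)} .
$$

Then $G'(y)=-(x-u+B)G(y)$ at $y=y(x)$, and therefore

$$
F_u'=-\int_0^\infty(x-u)\,\psi\,G(y)\,dx,\qquad
F_u''=\int_0^\infty(x-u)(x-u+B)\,\psi^2G(y)\,dx .\tag{3}
$$

**Two weights.** Fix $\lambda$. Primes on functions of $x$ denote derivatives in $x$, so $y'=1+\lambda\psi'\ge1$. Define

$$
W=y^{m-1}\exp\Big(-\lambda\rho-\frac{\lambda^2\psi^2}2\Big),\qquad
c(\lambda)=\frac{\int_0^\infty\psi^2BW\,dx}{\int_0^\infty\psi W\,dx},
$$

$$
S(x)=\int_x^\infty(\psi B-c)\,\psi W,\qquad T=\frac{\psi^2W}{y'}-S .
$$

The integrands are bounded near zero and decay exponentially. By dominated convergence, $c$ is continuous on $(0,\infty)$. None of these quantities depends on $u$. Differentiating $W$ gives $W'=-y'BW$.

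**Lemma 1.** $S\ge0$ and $T\ge0$ on $(0,\infty)$.

*Proof.* The function

$$
\psi B=\lambda\psi^2-\frac{m-1}{\lambda+x/\psi}
$$

is nondecreasing. So $S'=(c-\psi B)\psi W$ can change sign only from positive to negative. By the choice of $c$, we have $S(0)=S(\infty)=0$. Hence $S\ge0$.

Using $W'=-y'BW$, we find

$$
T'=(h-c)\,\psi W,\qquad h=\frac{2\psi'}{y'}-\frac{\lambda\psi\psi''}{y'^2}.
$$

If $\psi$ is constant, then $h=0$. Otherwise $\lambda h=2w+Aw^2$, where $w=\lambda\psi'/(1+\lambda\psi')$. Both $w$ and $A$ are nonnegative and nonincreasing, so $h$ is nonincreasing.

Thus $T'$ too can change sign only from positive to negative. This gives $T(x)\ge\min\{T(x_0),T(x_1)\}$ for $x_0<x<x_1$. We have $T\ge-S$, and $S$ vanishes at both ends. Letting $x_0\to0$ and $x_1\to\infty$ gives $T\ge0$. ∎

**Lemma 2.** For every real $u$,

$$
F_u''+cF_u'=\int_0^\infty\big[S+y'\,T\,(x-u)^2\big]\frac{G(y)}W\,dx>0 .
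$$

*Proof.* Let $\Lambda=G(y)/W$. The logarithmic derivatives of $G(y(x))$ and $W(x)$ are $-y'(x-u+B)$ and $-y'B$. So $\Lambda'=-y'(x-u)\Lambda$. By (3) and the definition of $S$,

$$
F_u''+cF_u'=\int_0^\infty(x-u)^2\psi^2W\Lambda\,dx-\int_0^\infty(x-u)\Lambda\,S'\,dx .
$$

We integrate the last term by parts. At zero, $\Lambda$ is bounded and $S$ vanishes. By Lemma 1,

$$
0\le\Lambda S\le y'\Lambda S\le\psi^2G(y).
$$

So the boundary term at infinity also vanishes, and all integrals converge absolutely. The last term, including its sign, becomes $\int[1-y'(x-u)^2]\Lambda S\,dx$. Since $\psi^2W-y'S=y'T$, this is the stated identity.

Finally, $S+T>0$ everywhere, so the integrand is positive for $x\neq u$. ∎

**Conclusion.** Choose $t$ with $t'(\lambda)=\exp(-\int_1^\lambda c)$. Then

$$
\frac{d^2F_u}{dt^2}=\frac{F_u''+cF_u'}{t'^2}>0 .
$$

By (2), the risk at each fixed $\mu$ is strictly convex in $t$. Averaging over $\pi$ preserves strict convexity. The average is finite because $\|\eta_\lambda(y)\|\le\|y\|$. ∎

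## C Proof of Theorem 2

By scaling, we take $\sigma=1$. We use two published facts.

**Fact 1** (Dozier and Silverstein, 2007a,b). The empirical distribution of the singular values of $Y$ converges weakly, in probability, to a deterministic law $P$. The Stieltjes transform of the law of the squared singular values is bounded in modulus by $(\beta|z|)^{-1/2}$. It extends continuously from the upper half-plane to $\mathbb R\setminus\{0\}$. Away from zero, the density is analytic wherever it is positive.

It follows that $P$ has a bounded density $p$, which is continuous on $(0,\infty)$. The support of $P$ is compact because $\|M\|_{\rm op}$ is bounded.

**Fact 2** (Candès et al., 2013). Write $Y=\sum_iy_iu_iv_i^\top$ for the singular value decomposition, and put $\chi(Y)=\sum_i\chi(y_i)u_iv_i^\top$. Where the $y_i$ are positive and distinct and $\chi$ is differentiable near each of them,

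$$
\operatorname{div}\chi(Y)=\sum_i\chi'(y_i)+(n-d)\sum_i\frac{\chi(y_i)}{y_i}+\sum_{i\ne j}\frac{y_i\chi(y_i)-y_j\chi(y_j)}{y_i^2-y_j^2}.
$$

Define an even measure $Q$ on $\mathbb R$, its Hilbert transform $H$, and a function $\xi$ by

$$
Q(dy)=\frac\beta2\,p(|y|)\,dy+\frac{1-\beta}2\,\delta_0,\qquad H(y)=\mathrm{p.v.}\!\int\frac{Q(dz)}{y-z},\qquad\xi(y)=y-2H(y).
$$

By Fact 1, $H(y)-(1-\beta)/(2y)$ is bounded and continuous on $(0,\infty)$. The function $\xi$ is the optimal rotation-invariant shrinker studied by Bun et al. (2016) and Troiani et al. (2022). We derive the properties that we need.

**The limiting risk.** Let $\chi$ be Lipschitz and piecewise smooth, with $\chi(0)=0$. Stein's lemma and Facts 1 and 2 give

$$
\frac1d\,\mathbb E\langle Y-M,\chi(Y)\rangle\longrightarrow(1-\beta)\int\frac{\chi(y)}y\,dP+\beta\iint\frac{y\chi(y)-z\chi(z)}{y^2-z^2}\,dP\,dP=2\int\chi H\,dP .\tag{4}
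$$

The limit holds because the kernel is bounded by the Lipschitz constant, it is continuous off the diagonal, and $P$ has no atoms. The equality follows from antisymmetry of the Hilbert transform on $L^2$.

Apply (4) to $\chi(y)=\min(y,\lambda)$, for which $\hat M_\lambda=Y-\chi(Y)$. The risk converges to

$$
r_*(\lambda)=1+\int(\chi^2-4\chi H)\,dP ,
$$

which is constant for $\lambda\ge\lambda_+$. With $k(\lambda)=P(\lambda,\infty)$,

$$
\tfrac12r_*'(\lambda)=\int_\lambda^\infty(\lambda-2H)\,p\,dy,\qquad\tfrac12r_*''(\lambda)=k(\lambda)-\xi(\lambda)p(\lambda).\tag{5}
$$

**Lemma 3.** $\xi$ is nondecreasing on $(0,\infty)$.

*Proof.* Multiply $M$ on the left and right by independent Haar orthogonal matrices. This changes neither (4) nor the law of the $y_i$. The posterior mean $\mathbb E[M\mid Y]$ is the gradient of the convex function $n^{-1}\log\mathbb E_M e^{n\langle M,Y\rangle}$. So it is a monotone map, and it is orthogonally equivariant.

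Put $\xi_i=u_i^\top\mathbb E[M\mid Y]v_i$, so that $|\xi_i|\le\|M\|_{\rm op}$. Apply monotonicity to $Y$ and to the matrix obtained from it by exchanging $y_i$ and $y_j$. This gives $(\xi_i-\xi_j)(y_i-y_j)\ge0$.

Let $\chi_1,\chi_2\ge0$ be smooth and compactly supported in $(0,\infty)$, with the support of $\chi_1$ to the left of that of $\chi_2$. Then

$$
\sum_i\xi_i\chi_1(y_i)\sum_j\chi_2(y_j)\le\sum_i\chi_1(y_i)\sum_j\xi_j\chi_2(y_j).
$$

For $l=1,2$, equation (4) gives $d^{-1}\mathbb E\sum_i\xi_i\chi_l(y_i)\to\int\xi\chi_l\,dP$. Also $d^{-1}\sum_i\chi_l(y_i)\to\int\chi_l\,dP$ in probability, and all of these averages are bounded. Dividing by $d^2$ and taking expectations, we obtain

$$
\int\xi\chi_1\,dP\int\chi_2\,dP\le\int\chi_1\,dP\int\xi\chi_2\,dP .
$$

By continuity, $\xi$ is nondecreasing on the support of $P$ in $(0,\infty)$. On each complementary interval, $H'(y)=-\int(y-z)^{-2}Q(dz)<0$, so $\xi$ increases there too. The claim follows because $\xi$ is continuous. ∎

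**Lemma 4.** Let $Q=f(y)\,dy+\kappa\delta_0$ be an even, nonnegative, compactly supported measure with $f$ bounded. Let $H$ be its Hilbert transform, and suppose that $\xi(y)=y-2H(y)$ is nondecreasing on $(0,\infty)$. If $0<a<b$, if $f$ is smooth near $a$ and $b$, and if $\xi(a)>0$, then

$$
\big(f(a)+f(b)\big)\big(H(b)-H(a)\big)\le Q[a,b].
$$

*Proof.* We may assume that $\Delta=H(b)-H(a)>0$. Replacing $(f,\kappa,a,b)$ by $(f(\Delta\,\cdot)/\Delta,\ \kappa/\Delta^2,\ a/\Delta,\ b/\Delta)$ preserves the hypotheses and the conclusion. So we take $\Delta=1$. Monotonicity of $\xi$ then gives $\ell:=b-a-2\ge0$.

Let $\mathcal D$ be the derivative of the Hilbert transform, so that $H'=\mathcal DQ$ as distributions. It is the symmetric Fourier multiplier $\pi|\omega|$, and $\mathcal D\log|\cdot|=-\pi^2\delta_0$. Where a function $g$ is locally $C^{1,1}$,

$$
\mathcal Dg(s)=\mathrm{p.v.}\!\int\frac{g(s)-g(y)}{(s-y)^2}\,dy .
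$$

*Step 1: a test function.* Let

$$
U_0(s)=1-\frac s2\log\Big|\frac{1+s}{1-s}\Big| .
$$

This is the convolution of $-\frac12\log|\cdot|$ with $\mathbf 1_{[-1,1]}-\delta_{-1}-\delta_1$. Hence

$$
\mathcal DU_0=\tfrac{\pi^2}2\big(\mathbf 1_{[-1,1]}-\delta_{-1}-\delta_1\big).
$$

The function $U_0$ is even, has maximum $U_0(0)=1$, and decreases on $[0,1)$. For $s>1$, the function $-U_0(s)=\sum_{j\ge1}s^{-2j}/(2j+1)$ is positive and convex. Also $\int U_0=0$, since the antiderivative $\frac s2+\frac{1-s^2}4\log|\frac{1+s}{1-s}|$ vanishes at $\pm\infty$.

We insert a flat piece at the maximum. Let $I=[a+1,b-1]$, which has length $\ell$, and set $U(y)=U_0(\operatorname{dist}(y,I))$. Away from $a$ and $b$, this function is locally $C^{1,1}$. We claim that

$$
\mathcal DU\le\tfrac{\pi^2}2\big(\mathbf 1_{[a,b]}-\delta_a-\delta_b\big).\tag{6}
$$

For $s\in I$,

$$
\mathcal DU(s)=\int_0^\infty(1-U_0(w))\Big[\frac1{(w+s-a-1)^2}+\frac1{(w+b-1-s)^2}\Big]dw\le\mathcal DU_0(0)=\frac{\pi^2}2 .
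$$

To the right of $I$, write $s=b-1+z$ with $z>0$. There $U$ agrees with a translate of $U_0$, so

$$
\mathcal DU(s)-\mathcal DU_0(z)=\int_0^\infty\frac{U_0(w)-U_0((w-\ell)_+)}{(z+w)^2}\,dw .
$$

Split $U_0=U_0^+-U_0^-$ into its positive and negative parts. The positive part contributes at most zero, because $U_0^+$ is nonincreasing on $[0,\infty)$. The negative part contributes

$$
\int_0^\infty U_0^-(w)\big[(z+w+\ell)^{-2}-(z+w)^{-2}\big]dw\le0 .
$$

The region to the left of $I$ is symmetric. This proves (6).

*Step 2: pairing with $Q$.* The measure $Q$ is smooth near the logarithmic singularities of $U$. The function $U$ is smooth near the atom of $Q$ and is $O(y^{-2})$ at infinity. So the pairings below are defined, and mollification gives $\langle\mathcal DU,Q\rangle=\langle U,H'\rangle$.

Put $K=\mathbf 1_{[a,b]}-U$. Then $K\ge0$ and $\int K=(\ell+2)-\ell=2$. Using (6), $Q\ge0$ and $H'=(1-\xi')/2$, we get

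$$
\frac{\pi^2}2\big(Q[a,b]-f(a)-f(b)\big)\ge\langle U,H'\rangle=\Delta-\frac12\int K+\frac12\langle K,\xi'\rangle=\frac12\langle K,\xi'\rangle .
$$

*Step 3: the sign.* The function $\xi$ is odd. Write $\xi=\xi_++\xi_-$, where $\xi_+$ and $\xi_-$ are the odd extensions of $\max(\xi,0)$ and $\min(\xi,0)$ from $(0,\infty)$.

The function $\xi_+$ is nondecreasing on $\mathbb R$, so $\langle K,\xi_+'\rangle\ge0$. Since $\xi(a)>0$, the function $\xi_-$ is supported in $(-a,a)$, where $K$ is smooth and convex. Taking the principal value at zero,

$$
\langle K,\xi_-'\rangle=-\int_0^a\xi_-(y)\big(K'(y)-K'(-y)\big)\,dy\ge0 .
$$

Thus $Q[a,b]\ge f(a)+f(b)$, as required. ∎

**Conclusion.** Let $\lambda\in(0,\lambda_+)$ be a stationary point of $r_*$, and write $k=k(\lambda)>0$. If $\xi(\lambda)p(\lambda)\le0$, then $r_*''(\lambda)>0$ by (5).

Otherwise $\xi(\lambda)>0$ and $p(\lambda)>0$. For every $b>\lambda$ with $p(b)>0$, Lemmas 3 and 4 give

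$$
p(\lambda)\big(H(b)-H(\lambda)\big)<P[\lambda,b].
$$

The inequality is strict because $p(b)>0$ when $H(b)>H(\lambda)$, and because $P[\lambda,b]>0$ otherwise.

By (5), stationarity says that $k\,\xi(\lambda)=2\int_\lambda^\infty(H(b)-H(\lambda))p(b)\,db$. Therefore

$$
\xi(\lambda)p(\lambda)<\frac2k\int_\lambda^\infty P[\lambda,b]\,p(b)\,db=k ,
$$

and again $r_*''(\lambda)>0$. So $r_*$ has no local maximum in $(0,\lambda_+)$, which proves strict quasiconvexity on $(0,\lambda_+]$. ∎

## D Proof of Theorem 3

We use a variational form of (1), of the kind that arises from Gaussian comparison (Thrampoulidis et al., 2018). The first two steps need only convexity of the penalty and finiteness of the expectations, which hold in both parts of the theorem.

**A convex problem.** For $s>0$ and a square-integrable random vector $w=w(\mu,Z)$, put

$$
\mathcal B(s,w)=\frac s2+\frac{\sigma^2}{2s}+\frac1{m\delta}\mathbb E\Big[\frac{\|w\|^2}{2s}-\langle Z,w\rangle\Big],\qquad\mathcal P(w)=\frac{\mathbb E\rho(\|\mu+w\|)}{m\delta}.
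$$

For $\alpha>0$, let $g_\alpha(s)=\min_w\{\mathcal B(s,w)+\alpha\mathcal P(w)\}$. Completing the square shows that the minimizer is $w_s=\eta_{\alpha s}(\mu+sZ)-\mu$.

The objective is the sum of $\sigma^2/(2s)$ and a jointly convex function, so $g_\alpha$ is strictly convex. The smooth function $\mathcal B(\cdot,w_s)+\alpha\mathcal P(w_s)$ lies above $g_\alpha$ and touches it at $s$. Hence $g_\alpha$ is differentiable, with

$$
g_\alpha'(s)=\frac{s^2-\sigma^2-r(\alpha s;s)/\delta}{2s^2}.\tag{7}
$$

With $\alpha=\gamma/s$, the first equation in (1) therefore says that $s$ is the unique minimizer of $g_\alpha$. In particular, $\alpha$ determines $s$, $\gamma$ and $\lambda$.

**The variables $\alpha$ and $\lambda$ have the same order.** At a solution of (1), the pair $(s,w_s)$ jointly minimizes $\mathcal B+\alpha\mathcal P$. By (1) and Stein's lemma,

$$
\mathcal B(s,w_s)=s-\frac{s\,\mathbb E\operatorname{div}\eta_\gamma(\mu+sZ)}{m\delta}=\frac\lambda\alpha>0 .
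$$

Take two solutions with $\alpha_1<\alpha_2$, and let $\mathcal B_i,\mathcal P_i$ be their values. Optimality gives

$$
\alpha_1(\mathcal P_1-\mathcal P_2)\le\mathcal B_2-\mathcal B_1\le\alpha_2(\mathcal P_1-\mathcal P_2).
$$

So $\mathcal P_1\ge\mathcal P_2$, and then $\mathcal B_2\ge\mathcal B_1$. It follows that $\lambda_1=\alpha_1\mathcal B_1<\alpha_2\mathcal B_2=\lambda_2$. This also shows that each $\lambda$ has at most one solution.

**Quasiconvexity.** Take solutions at $\lambda_1<\lambda_2<\lambda_3$, so that $\alpha_1<\alpha_2<\alpha_3$. Let $\bar s=\max\{s_1,s_3\}$. For $i=1,3$ we have $g_{\alpha_i}'(\bar s)\ge0$, which by (7) reads

$$
r(\alpha_i\bar s;\bar s)\le\delta(\bar s^2-\sigma^2).
$$

Theorem 1 at noise level $\bar s$ gives $r(\alpha_2\bar s;\bar s)<\delta(\bar s^2-\sigma^2)$. Thus $g_{\alpha_2}'(\bar s)>0$, and so $s_2<\bar s$.

**Failure for $q>2$.** By Proposition 1, there are a two-point $\pi$, levels $\alpha_1<\alpha_2<\alpha_3$ and a number $\bar r$ with

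$$
\max\{r(\alpha_1;1),r(\alpha_3;1)\}<\bar r<r(\alpha_2;1).
$$

Choose $\delta>\max\{1,\bar r\}$ and $\sigma^2=1-\bar r/\delta$.

Since $|\eta_\gamma(y)|\le|y|$, we have $\limsup_{s\to\infty}r(\alpha s;s)/s^2\le1<\delta$. So (7) is negative for small $s$ and positive for large $s$, and each $g_{\alpha_i}$ has a minimizer $s_i$. The signs of (7) at $s=1$ give $\max\{s_1,s_3\}<1<s_2$.

Finally, $\eta_\gamma$ is 1-Lipschitz and $\delta>1$. So the second equation in (1) defines positive values $\lambda_i$, and by the ordering above they satisfy $\lambda_1<\lambda_2<\lambda_3$. ∎
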